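# A short proof of the consistency of the Bayesian Entropy Criterion under a separation condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bouchard and Celeux stated that their Bayesian Entropy Criterion (BEC) eventually selects, in a finite family of regular generative models, the only one containing the true distribution. Their argument takes the limits of four estimates and of four maximized log-likelihoods, then asserts two strict inequalities. This note gives a short and complete proof which identifies none of these limits. A difference of two BEC values is bounded by a single sum, and this sum is controlled with the ordinary law of large numbers. The assumptions are continuity, integrability and compactness conditions, together with a separation condition which asks for only one of the two strict inequalities. A Gaussian example shows that the statement is false if separation is dropped.

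**Key-words:** Generative classification, Model selection, Strong consistency, Misspecified models, Likelihood ratio.

## 1 Introduction

A generative classifier is built from a model for the joint distribution of the features and the class label. To choose between such models, Bouchard and Celeux [2] proposed BEC, the maximized joint log-likelihood minus the maximized log-likelihood of the features alone. Their main theoretical result [2, Proposition 1] concerns a finite family satisfying standard regularity conditions, which they leave unspecified. It says that if exactly one model contains the true distribution, then BEC selects it with probability one as the sample grows.

Their proof is brief because it takes the asymptotic theory of maximum likelihood for granted. It uses the convergence of the joint and marginal estimates in both the true model and a competing one. Two of these four estimates are fitted to mixtures, and two come from a misspecified model, the setting of Huber [5] and White [10]. The four maximized log-likelihoods must then be shown to converge as well. One can bypass the estimates by applying a two-sided uniform law of large numbers to each maximum; see [1, 7] for consistency proofs of penalized criteria based on the limits of optimized contrasts. The journal version of [2] is [3], and a related criterion for semi-supervised classification is studied in [8]. We know of no simpler treatment of BEC, but our comparison is with the text of [2] only.

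The proof given here compares the two models *before* taking any limit. Of the four maxima in the difference of their criteria, two carry a minus sign, so each can be replaced with the value at a fixed parameter. What remains is one sum, for which an upper bound is enough. That bound comes from Wald's covering device [9], written out in full below. Only Jensen's inequality, monotone convergence and the strong law for real random variables are used.

One point in the original statement needs correction. The proof in [2] ends with two strict inequalities, and neither follows from the uniqueness of the true model. Unless some such strictness is counted among the regularity conditions, the proposition is false. We assume that at least one of the two holds, which is exactly what the argument of [2] needs in order to conclude.

Section 2 fixes the notation and Section 3 states the assumptions. The proof is in Section 4. Section 5, which the proof does not use, explains why separation is needed. Section 6 gives some closing remarks.

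## 2 Generative models and the BEC criterion

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be iid in $\mathbb R^d\times\{1,\dots,K\}$, with density $p(x,y)$ with respect to the product of a $\sigma$-finite measure $\mu$ and the counting measure. Expectations are taken under $p$.

Each model $m$ in a finite family consists of densities $p_\theta(x,y)$ with $\theta\in\Theta_m\subset\mathbb R^{\nu_m}$. The parameter sets are regarded as disjoint, so that a parameter determines its model. Write
$$p_\theta(x)=\sum_{k=1}^K p_\theta(x,k),\qquad p_\theta(y|x)=\frac{p_\theta(x,y)}{p_\theta(x)},$$
and similarly for $p$. Bold arguments denote products over the first $n$ observations; for instance $p_\theta(\boldsymbol x)=\prod_{i\le n}p_\theta(X_i)$.

Let $\hat\theta_m$ maximize $p_\theta(\boldsymbol x,\boldsymbol y)$ and let $\tilde\theta_m$ maximize $p_\theta(\boldsymbol x)$ over $\Theta_m$. These maximizers are supposed to exist, almost surely for large $n$, but they need not be unique. The selected model is the one with the largest value of
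$$\mathrm{BEC}(m)=\log p_{\hat\theta_m}(\boldsymbol x,\boldsymbol y)-\log p_{\tilde\theta_m}(\boldsymbol x).\tag{1}$$
Throughout, $m^*$ is a model containing $p$.

## 3 Regularity and separation

Two regularity conditions are used.

**(R1)** In every model, $p_\theta(x,y)$ is continuous in $\theta$ and $E|\log p_\theta(X,Y)|<\infty$. Moreover, every parameter has a neighborhood $U$ such that $E\sup_{\theta\in U}\log^+p_\theta(X)<\infty$.

**(R2)** There are nonrandom compact sets $C_m\subset\Theta_m$ such that, almost surely, $\operatorname{dist}(\tilde\theta_{m^*},C_{m^*})\to0$ and $\operatorname{dist}(\hat\theta_m,C_m)\to0$ for $m\ne m^*$.

A model $m\neq m^*$ is called **separated** if every $\theta\in C_m$ satisfies at least one of the following:

$$\text{(a)}\quad E\log p_\theta(Y|X)<E\log p(Y|X),$$
$$\text{(b)}\quad E\log p_\theta(X)<E\log p_\tau(X)\ \text{ for some }\tau\in\Theta_m.$$

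These assumptions compare with those of [2] as follows.

- Condition (R1) is a one-sided form of the usual continuity and domination hypotheses of likelihood theory. Its last part is automatic when the densities are bounded, locally uniformly in $\theta$. Since $p_\theta(X,Y)\le p_\theta(X)$, it makes all the expectations in (a) and (b) finite.

- The proof in [2] uses $\tilde\theta_{m^*}\to\theta^0_{m^*}$ and $\hat\theta_m\to\theta^1_m$, among other limits. This is (R2) with one-point sets. With $C_m=\{\theta_m^1\}$, conditions (a) and (b) are the two strict inequalities of [2, equation (20)], where both are asserted.

- If the parameter sets are compact, (R2) holds trivially with $C_m=\Theta_m$. Nothing about the estimates is then needed, and neither is identifiability. In particular, label switching in the mixture $p_\theta(x)$ is harmless.

- By the equality case of Jensen's inequality, (a) fails only when $p_\theta(\cdot|X)=p(\cdot|X)$ almost surely. A model which cannot reproduce the true class probabilities exactly is therefore always separated.

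## 4 Consistency of BEC criterion

**Proposition 1** *Assume that $p$ belongs to $m^*$ and that (R1) and (R2) hold. For every separated model $m$ there is a constant $c>0$ such that, almost surely,*
$$\limsup_{n\to\infty}\frac{\mathrm{BEC}(m)-\mathrm{BEC}(m^*)}{n}\le -c.$$
*Hence, if all the models other than $m^*$ are separated, then with probability one BEC selects $m^*$ for all large $n$.*

PROOF. For $\theta,\tau\in\Theta_m$ and $\eta\in\Theta_{m^*}$, put
$$f^\tau_{\theta,\eta}(x,y)=\log\frac{p_\theta(x,y)\,p_\eta(x)}{p_\tau(x)\,p(x,y)}.$$
By the definition of the maximizers, $p_{\tilde\theta_m}(\boldsymbol x)\ge p_\tau(\boldsymbol x)$ and $p_{\hat\theta_{m^*}}(\boldsymbol x,\boldsymbol y)\ge p(\boldsymbol x,\boldsymbol y)$. Thus, for every $\tau$,
$$\mathrm{BEC}(m)-\mathrm{BEC}(m^*)\le\sum_{i=1}^n f^\tau_{\hat\theta_m,\tilde\theta_{m^*}}(X_i,Y_i).\tag{2}$$

Fix $(\theta,\eta)\in C_m\times C_{m^*}$. Then
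$$Ef^\tau_{\theta,\eta}=E\log\frac{p_\eta(X)}{p(X)}+E\log\frac{p_\theta(Y|X)}{p(Y|X)}+E\log\frac{p_\theta(X)}{p_\tau(X)},$$
and the first two terms are nonpositive by Jensen's inequality. If (a) holds, take $\tau=\theta$; otherwise take the $\tau$ given by (b). In both cases $Ef^\tau_{\theta,\eta}<0$.

Keep this $\tau$, and let $F_B$ be the supremum of $f^\tau_{\theta',\eta'}$ over an open ball $B$ of $\Theta_m\times\Theta_{m^*}$ centered at $(\theta,\eta)$. By continuity, $F_B$ is measurable and decreases to $f^\tau_{\theta,\eta}$ as $B$ shrinks. By (R1), it is integrable for small $B$. Monotone convergence therefore gives a ball with $EF_B<0$.

Finitely many such balls $B_1,\dots,B_N$, each with its own $\tau$, cover $C_m\times C_{m^*}$. By (R2), their union almost surely contains $(\hat\theta_m,\tilde\theta_{m^*})$ for all large $n$. So (2) and the strong law of large numbers give, almost surely,
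$$\limsup_{n\to\infty}\frac{\mathrm{BEC}(m)-\mathrm{BEC}(m^*)}n\le\lim_{n\to\infty}\max_{j\le N}\frac1n\sum_{i=1}^nF_{B_j}(X_i,Y_i)=\max_{j\le N}EF_{B_j}<0.$$
The last assertion follows because the family is finite. □

When the estimates are assumed to converge, as in [2], one ball is enough and the law of large numbers is applied once.

The choice $\tau=\theta$ has a simple meaning. It turns $f^\tau_{\theta,\eta}$ into the log-likelihood ratio, against $p$, of the probability density
$$q_{\theta,\eta}(x,y)=p_\eta(x)\,p_\theta(y|x).$$
Densities with separate parameters for the marginal and the conditional part were used by Lasserre, Bishop and Minka [6] to train classifiers. Here the two parts come from different models, and $m$ can beat $m^*$ only if one of these hybrids has a larger likelihood than the truth.

When the competing models have wrong class probabilities, this remark yields a rate through the classical device of applying Markov's inequality to the square root of a likelihood ratio (see for instance [11]). It also covers BEC as it is computed in [2], where $\tilde\theta_m$ comes from the EM algorithm started at $\hat\theta_m$ and need not be a global maximizer.

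**Proposition 2** *Let the parameter sets be compact, and let the densities be continuous in $\theta$ with positive marginals. Assume that $p$ belongs to $m^*$, that no parameter of another model satisfies $p_\theta(\cdot|X)=p(\cdot|X)$ almost surely, and that*
$$A=\int\Big(p(x)\sup_{\eta\in\Theta_{m^*}}p_\eta(x)\Big)^{1/2}d\mu(x)<\infty.$$
*In (1), allow each $\tilde\theta_m$ to be any estimate in $\Theta_m$ with $p_{\tilde\theta_m}(\boldsymbol x)\ge p_{\hat\theta_m}(\boldsymbol x)$. Then for each $m\ne m^*$ there are $N<\infty$ and $\rho<1$ such that, for all $n$,*
$$P\big(\mathrm{BEC}(m)\ge\mathrm{BEC}(m^*)\big)\le N\rho^n.$$

PROOF. Inequality (2) remains true for $\tau=\hat\theta_m$. The event considered thus implies $q_{\hat\theta_m,\tilde\theta_{m^*}}(\boldsymbol x,\boldsymbol y)\ge p(\boldsymbol x,\boldsymbol y)$.

Every $q_{\theta,\eta}$ defines a distribution different from $p$, so $E(q_{\theta,\eta}/p)^{1/2}<1$ by the Cauchy–Schwarz inequality. For a ball $B$, let $G_B=\sup_{(\theta,\eta)\in B}(q_{\theta,\eta}/p)^{1/2}$. Since $p_\theta(y|x)\le1$, we have $EG_B\le KA$. By dominated convergence and compactness, $\Theta_m\times\Theta_{m^*}$ is covered by balls $B_1,\dots,B_N$ with $\rho=\max_jEG_{B_j}<1$.

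On the event considered, $\prod_{i\le n}G_{B_j}(X_i,Y_i)\ge1$ for some $j$. For each $j$ this has probability at most $\rho^n$, by independence and Markov's inequality. □

## 5 The role of the separation condition

### 5.1 A Gaussian counterexample

Consider two equiprobable classes, labelled $Y=\pm1$, and features $X=(U,V)\in\mathbb R^2$. The two models, each with a parameter $\theta\in\mathbb R$, are
$$m^*:\ X|Y\sim\mathcal N\left(\begin{bmatrix}Y+\theta\\0\end{bmatrix},\begin{bmatrix}1&0\\0&1\end{bmatrix}\right),\qquad m:\ X|Y\sim\mathcal N\left(\begin{bmatrix}Y\\\theta\end{bmatrix},\begin{bmatrix}1&0\\0&2\end{bmatrix}\right).$$
The true distribution is that of $m^*$ at $\theta=0$. It does not belong to $m$, since $V$ has variance 1. The joint and marginal families are smooth, identifiable location families with positive Fisher information, and (R1) holds.

**Proposition 3** *In this example all four estimates converge almost surely to $0$. Nevertheless, with probability one, $\mathrm{BEC}(m)>\mathrm{BEC}(m^*)$ for infinitely many $n$.*

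PROOF. In model $m$, both estimates equal the mean of the $V_i$. The factors involving $V$ cancel in (1), so that $\mathrm{BEC}(m)=\log p(\boldsymbol y|\boldsymbol x)$.

In model $m^*$, the joint estimate is the mean of the $U_i-Y_i$, and
$$\log\frac{p_{\hat\theta_{m^*}}(\boldsymbol x,\boldsymbol y)}{p(\boldsymbol x,\boldsymbol y)}=\frac{Z_n^2}2,\qquad Z_n=\frac1{\sqrt n}\sum_{i=1}^n(U_i-Y_i).$$
The density of $U$ is $g(u-\theta)$, with $g(u)\propto e^{-u^2/2}\cosh u$. The function $\psi(u)=-(\log g)'(u)=u-\tanh u$ is odd and strictly increasing, and $\psi'\le1$. The estimate $\tilde\theta_{m^*}$ is the unique root of $\sum_i\psi(U_i-\theta)$. Since $U$ is symmetric, $E\psi(U-\delta)<0<E\psi(U+\delta)$ for every $\delta>0$. The strong law shows that this root tends to $0$, as do the three other estimates.

By Taylor's formula, $\log g(u-\theta)-\log g(u)\ge\theta\psi(u)-\theta^2/2$. Summing over the sample and maximizing in $\theta$ gives
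$$\log\frac{p_{\tilde\theta_{m^*}}(\boldsymbol x)}{p(\boldsymbol x)}\ge\frac{S_n^2}2,\qquad S_n=\frac1{\sqrt n}\sum_{i=1}^n\psi(U_i).$$
Therefore
$$\mathrm{BEC}(m)-\mathrm{BEC}(m^*)\ge\tfrac12\,(S_n^2-Z_n^2).$$

The variables $\psi(U)$ and $U-Y$ are centered and square integrable. They are linearly independent, because $Y$ is not a function of $U$ and $\psi(U)\ne0$ almost surely. So $(S_n,Z_n)$ has a nondegenerate Gaussian limit, and $P(|S_n|>|Z_n|)$ tends to a positive number.

It follows that the event "$\mathrm{BEC}(m)>\mathrm{BEC}(m^*)$ infinitely often" has positive probability. This event is invariant under finite permutations of the iid observations. By the Hewitt–Savage law [4], every such event has probability zero or one. □

Both strict inequalities of [2, equation (20)] are equalities in this example.

### 5.2 Necessity for a margin of order $n$

On compact parameter sets, separation is equivalent to the first conclusion of Proposition 1.

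**Proposition 4** *Assume that $p$ belongs to $m^*$, that (R1) holds, and that the parameter sets are compact, with $C_m=\Theta_m$. If $m\ne m^*$ is not separated, then almost surely*
$$\liminf_{n\to\infty}\frac{\mathrm{BEC}(m)-\mathrm{BEC}(m^*)}n\ge0.$$

PROOF. Let $\theta\in\Theta_m$ violate both (a) and (b). Then $p_\theta(Y|X)=p(Y|X)$ almost surely. From $p_{\hat\theta_m}(\boldsymbol x,\boldsymbol y)\ge p_\theta(\boldsymbol x,\boldsymbol y)$ and $p_{\tilde\theta_{m^*}}(\boldsymbol x)\ge p(\boldsymbol x)$ we get
$$\mathrm{BEC}(m^*)-\mathrm{BEC}(m)\le\sum_{i=1}^nh_{\hat\theta_{m^*},\tilde\theta_m}(X_i,Y_i),\qquad h_{\eta,\tau}(x,y)=\log\frac{p_\eta(x,y)}{p(x,y)}+\log\frac{p_\tau(x)}{p_\theta(x)}.$$
Jensen's inequality and the failure of (b) give $Eh_{\eta,\tau}\le0$ on $\Theta_{m^*}\times\Theta_m$. For $\varepsilon>0$, apply the covering argument of Proposition 1 to $h_{\eta,\tau}-\varepsilon$. It shows that $\limsup_n(\mathrm{BEC}(m^*)-\mathrm{BEC}(m))/n\le\varepsilon$ almost surely. Let $\varepsilon$ tend to $0$ along a sequence. □

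## 6 Discussion

For separated models satisfying (R1) and (R2), the consistency of BEC comes down to inequality (2) and the sign of one expectation. The marginal estimate of a wrong model and the joint estimate of the true model disappear at the first step. The two other estimates only have to approach a compact set.

The counterexample does little harm to the purpose for which BEC was designed. Proposition 1 treats each competitor on its own, and a model which is not separated contains the true class probabilities. Hence, if some model contains $p$ and (R1) and (R2) hold, then almost surely BEC eventually selects only models containing the Bayes classifier, with no separation assumption. What it may fail to detect is an error in the distribution of the features which leaves the class probabilities unchanged.
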